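# Tight Streaming Bounds for Fair $k$-Center Clustering on Semi-structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-center clustering, the data consist of $m$ demographic groups, and each group has a quota limiting how many centers it may supply. A stream is *semi-structured* if it delivers the groups one after another. For two groups, Guo, Lin, Jia and Chen used this order to lower their one-pass ratio from $5+\epsilon$ to $3+\epsilon$. We ask how much of this gain survives as groups are added, and prove that the optimal ratio with polynomial memory is exactly $\min\{m+1,5\}$.

For three groups, we give a deterministic $(4+\epsilon)$-approximation storing $O(\epsilon^{-1}k\log\alpha)$ points, where $\alpha$ is the aspect ratio, and show that any ratio below $4$ needs $2^{\Omega(k)}$ bits. For four or more groups, any ratio below $5$ needs $2^{\Omega(k^{1/4})}$ bits. The lower bounds are unconditional and apply to randomized algorithms with unlimited running time. In particular, the ratio $4$ previously announced for all $m$ cannot be attained with polynomial memory once $m\ge4$.

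## 1 Introduction

Fair $k$-center clustering is a standard model for summarizing data without letting one group dominate the summary (Kleindessner, Awasthi, and Morgenstern 2019). The input is a set $S=S_1\cup\dots\cup S_m$ of $n$ points in a metric space. We must choose at most $k_l$ centers from each group $S_l$ so that the farthest point is as close to a center as possible.

In a stream, the main difficulty is that a good center may be discarded before the points that need it arrive. Guo et al. (2026) observed that this difficulty eases when the data are sorted by group, as happens when each group is stored in its own file. For two groups, they obtained in one pass essentially the best offline ratio. This raises the question that we answer here: *for how many groups does sorting by group help, and by how much?*

### 1.1 Related Work

**Fair $k$-center offline.** The problem has a polynomial-time $3$-approximation (Chen et al. 2016; Jones, Nguyen, and Nguyen 2020). A smaller ratio is NP-hard to achieve, even for two groups with positive quotas (Thejaswi 2026).

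**Fair $k$-center in streams.** For the more general matroid center problem, Kale (2019) obtained the one-pass ratio $17+\epsilon$ in polynomial time and $7+\epsilon$ by exhaustive search. Two passes give $3+\epsilon$ (Kale 2019; Chiplunkar, Kale, and Ramamoorthy 2020). Efficient one-pass algorithms for fair $k$-center later reached $7+\epsilon$ (Lin, Guo, and Jia 2024) and $5+\epsilon$ (Guo et al. 2026). Better ratios are known in doubling metrics (Ceccarello, Pietracaprina, and Pucci 2024) and in Euclidean space (Lin et al. 2026).

The closest work to ours is that of Guo et al. (2026), who prove the ratio $3+\epsilon$ for semi-structured streams with $m=2$. They also announce the ratio $4$ for general $m$, deferring the argument to a full version that we have not seen. Our algorithm builds on their independent center sets and replacement points.

**Memory lower bounds.** For ordinary $k$-center, which is the case $m=1$, the one-pass threshold is $2$ (Guha 2009). Kale (2019) proved that any bounded ratio needs $\Omega(k^2)$ bits when there are $\Theta(k)$ groups. Neither bound excludes a one-pass $3$-approximation with polynomial memory.

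Our proofs use the standard information-theoretic argument for the INDEX problem (see Bar-Yossef et al. 2002). We also borrow the idea of isolating one clause by a later assignment, as in the streaming SAT bound of Chitnis and Cormode (2019), and that of planting one object in many blocks, as in multiparty set disjointness (Alon, Matias, and Szegedy 1999).

### 1.2 Our Contributions

We determine the optimal ratio for every number of groups.

- For three groups, we give a one-pass $(4+\epsilon)$-approximation that stores $O(k)$ points per guess of the radius and has $O(k^2)$ post-processing time per guess (Theorem 1).
- We show that the ratio $3$ is optimal for two groups and that the ratio $4$ is optimal for three groups (Theorems 2 and 3).
- We show that the ratio $5$ is optimal for four or more groups (Theorem 4). This is our main lower bound.

| Groups | Previous upper bound | Optimal ratio | Bits needed for a smaller ratio |
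|---|---|---|---|
| $m=2$ | $3+\epsilon$ | $3$ | $\Omega(n)$ |
| $m=3$ | $5+\epsilon$ ($4$ announced) | $4$ | $2^{\Omega(k)}$ |
| $m\ge4$ | $5+\epsilon$ ($4$ announced) | $5$ | $2^{\Omega(k^{1/4})}$ |

The announced ratio $4$ is therefore correct and tight for three groups, but impossible with polynomial memory for four. From four groups on, sorting by group gives no better ratio than an arbitrary order.

## 2 Preliminary and Algorithmic Framework

Let $d$ be the metric and $k=\sum_l k_l$. A set $C\subseteq S$ is *feasible* if $|C\cap S_l|\le k_l$ for every $l\in[m]$. Its *cost* is $\max_{x\in S}d(x,C)$. Fix an optimal solution, write $r^*$ for its cost, and let $c(x)$ be an optimal center nearest to $x$.

In a semi-structured stream, all of $S_l$ precedes all of $S_{l+1}$, and the order within each group is arbitrary. *Polynomial memory* means $\mathrm{poly}(k,m,\log n,\log\alpha)$ points and words.

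### 2.1 Algorithmic Framework

Our algorithms receive a guess $r$ of the radius. A *streaming stage* stores a few points, and a *post-streaming stage* selects centers among them. We call such an algorithm a *$\rho$-procedure* if it either fails or returns a feasible set of cost at most $\rho r$, and it never fails when $r\ge r^*$.

As usual, we assume known lower and upper bounds on the positive distances, with ratio $\alpha\ge2$. Run the procedure in parallel for $r=0$ and for a geometric sequence of guesses with ratio $1+\epsilon/\rho$ covering this range. The smallest successful guess gives a $(\rho+\epsilon)$-approximation, and there are $O(\epsilon^{-1}\log\alpha)$ guesses.

**Definition 1.** A set is *separated* if its pairwise distances exceed $2r$. For a subsequence $X$ of the stream, $\mathrm{net}(X)$ is built by keeping each arriving point of $X$ that is farther than $2r$ from all points kept so far.

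Thus $\mathrm{net}(X)$ is separated, and every point of $X$ lies within $2r$ of it. It is a $2r$-independent center set in the terminology of Guo et al. (2026).

**Lemma 1.** *If $r\ge r^*$, the map $c$ is injective on every separated set. Such a set therefore has at most $k$ points, and at most $k_l$ of them have their optimal center in $S_l$.*

*Proof.* Two points with the same optimal center are within $2r^*\le2r$ of each other. ∎

The ratio $5$ is due to Guo et al. (2026). For completeness we include a proof for general $m$, using the matching that Lin et al. (2026) use in Euclidean space.

**Lemma 2.** *For every $m$ and every arrival order, there is a polynomial-time $5$-procedure storing $O(mk)$ points.*

*Proof.* Store $\mathrm{net}(S)$ and every $\mathrm{net}(S_l)$, and fail if one of them exceeds $k$ points. By bipartite matching, assign each $p\in\mathrm{net}(S)$ to a group $l$ with $d(p,\mathrm{net}(S_l))\le3r$, using group $l$ at most $k_l$ times. Fail if no such assignment exists. Otherwise, open for each $p$ the nearest point of its assigned net. The cost is at most $2r+3r$.

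If $r\ge r^*$, assigning $p$ to the group of $c(p)$ is valid by Lemma 1. ∎

### 2.2 The Streaming Stage

Let $m=3$. The streaming stage computes seven nets.

> **While reading $S_1$:**
> $\Gamma=\mathrm{net}(S_1)$.
>
> **While reading $S_2$:**
> $A=\mathrm{net}\{x\in S_2: d(x,\Gamma)>3r\}$,
> $B=\mathrm{net}\{x\in S_2: d(x,\Gamma)>2r\}$.
>
> **While reading $S_3$:**
> $N_1=\mathrm{net}\{x\in S_3: d(x,\Gamma)>4r \text{ and } d(x,A)>3r\}$,
> $N_2=\mathrm{net}\{x\in S_3: d(x,\Gamma\cup A)>2r\}$,
> $N_3=\mathrm{net}\{x\in S_3: d(x,\Gamma\cup B)>3r\}$,
> $N_4=\mathrm{net}\{x\in S_3: d(x,\Gamma\cup B)>2r\}$.

It also stores the following *replacements*, whenever they exist:

- for $p\in\Gamma$, the first point $\sigma_2(p)\in S_2$ within $r$ of $p$;
- for $p\in\Gamma\cup A$, the first point $\sigma_3(p)\in S_3$ within $r$ of $p$;
- for $p\in B$, the first point $\tau(p)\in S_3$ within $2r$ of $p$.

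Each filter and each replacement refers only to nets of earlier groups, so one pass suffices. The procedure fails if a net exceeds $k$ points, which by Lemma 1 cannot happen when $r\ge r^*$. It stores at most $11k$ points and spends $O(k)$ time on each arrival.

**Lemma 3.** *The sets $\Gamma\cup A\cup N_1$, $\Gamma\cup A\cup N_2$, $\Gamma\cup B\cup N_3$ and $\Gamma\cup B\cup N_4$ are separated. If $r\ge r^*$, then:*

1. *$c(a)\in S_2\cup S_3$ for every $a\in A$;*
2. *$c(x)\in S_3$ for every $x\in N_1\cup N_3$.*

*Proof.* Separation is immediate from the definitions. If $c(a)\in S_1$, then $d(a,\Gamma)\le3r$, which proves (1).

Suppose that $c(x)\in S_1\cup S_2$. Then $c(x)$ is within $3r$ of $\Gamma$ or within $2r$ of $A$, so $x\notin N_1$. Also, $c(x)$ is within $2r$ of $\Gamma\cup B$, so $x\notin N_3$. ∎

## 3 Post-streaming Stage for Three Groups

### 3.1 Overview of Post-streaming Stage

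If $|\Gamma|>k_1$, some points of $\Gamma$ must be replaced. A *split* is a pair of integers $(e_2,e_3)$ with $0\le e_l\le k_l$ and $e_2+e_3=|\Gamma|-k_1$. It is *realizable* if we can replace $e_2$ points of $\Gamma$ using $\sigma_2$ and another $e_3$ points using $\sigma_3$.

For a realizable split, let $C_0$ be any set obtained in this way. It has $k_1$ points of $S_1$ and leaves the quotas $q_2=k_2-e_2$ and $q_3=k_3-e_3$. Moreover,

$$d(x,\Gamma)\le3r\ \Longrightarrow\ d(x,C_0)\le4r. \tag{1}$$

We distinguish four cases, the last three of which depend on the split:

1. $|\Gamma|\le k_1$;
2. $|\Gamma|>k_1$ and $q_2\le|A|$;
3. $|\Gamma|>k_1$ and $q_2\ge|B|$;
4. $|\Gamma|>k_1$ and $|A|<q_2<|B|$.

Case $(i)$ uses the net $N_i$ to build a candidate solution. If Cases (2) and (3) both apply, either may be used. A candidate is skipped if it needs more replacements than are available.

### 3.2 Processing of Case (1)

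Take $\Gamma\cup A\cup N_1$ and replace $\max\{0,|A|-k_2\}$ points of $A$ using $\sigma_3$.

**Lemma 4.** *This candidate has cost at most $4r$. If $r\ge r^*$, it exists and is feasible.*

*Proof.* Every point of $S$ is within $4r$ of $\Gamma$, within $3r$ of $A$, or within $2r$ of $N_1$. Only points of $A$ move, each by at most $r$. This gives the cost bound.

Let $r\ge r^*$, and let $a_3$ count the points of $A$ whose optimal center is in $S_3$. Each of them has a replacement. By Lemmas 1 and 3, $|A|-a_3\le k_2$ and $a_3+|N_1|\le k_3$. We therefore need at most $a_3$ replacements, and all quotas hold. ∎

### 3.3 Processing of Cases (2)–(4)

We add the following points to $C_0$.

- **Case (2).** Add $A\cup N_2$, with $|A|-q_2$ points of $A$ replaced using $\sigma_3$.
- **Case (3).** Add $B\cup N_3$.
- **Case (4).** For each $a\in A$, choose a point of $B$ within $2r$ of $a$. One exists because $d(a,\Gamma)>2r$. Extend the chosen points to a set $B'\subseteq B$ of size exactly $q_2$. Add $B'$, $N_4$, and every existing $\tau(p)$ with $p\in B\setminus B'$.

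Case (4) is the key step. There, opening $A$ would waste part of the second quota, while opening $B$ would exceed it. The set $B'$ uses this quota exactly and stays close to $A$.

**Lemma 5.** *Each of these candidates has cost at most $4r$.*

*Proof.* By (1), it suffices to consider a point $x$ with $d(x,\Gamma)>3r$. Such a point lies in $S_2\cup S_3$.

In Case (2), $x$ is within $2r$ of $A\cup N_2$, and hence within $3r$ of a center. In Case (3), $x$ is within $3r$ of $B\cup N_3$.

In Case (4), if $x\in S_2$, then $x$ is within $2r$ of $A$ and hence within $4r$ of $B'$. If $x\in S_3$, then $x$ is within $2r$ of some $p\in B\cup N_4$. If $p\in B'\cup N_4$, then $p$ is a center. Otherwise $x$ itself shows that $\tau(p)$ exists, and $d(x,\tau(p))\le4r$. ∎

**Lemma 6.** *If $r\ge r^*$ and $|\Gamma|>k_1$, some realizable split yields a feasible candidate.*

*Proof.* Let $\gamma_l$ count the points of $\Gamma$ whose optimal center is in $S_l$. Since $\gamma_l\le k_l$ for each $l$, there is a split with $e_2\le\gamma_2$ and $e_3\le\gamma_3$. It is realizable, because $c(p)\in S_l$ implies that $\sigma_l(p)$ exists for $l=2,3$.

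Let $Q\subseteq S_2\cup S_3$ be any set for which $\Gamma\cup Q$ is separated. Lemma 1 gives

$$|Q|\le k-|\Gamma|=q_2+q_3, \tag{2}$$

$$|\{x\in Q: c(x)\in S_l\}|\le k_l-\gamma_l\le q_l\qquad(l=2,3). \tag{3}$$

In Case (2), Lemma 3 and (3) show that at least $|A|-q_2$ points of $A$ have their optimal center in $S_3$. So the replacements exist. We add $q_2$ points of $S_2$ and at most $|A|-q_2+|N_2|$ points of $S_3$, which is at most $q_3$ by (2).

In Case (3), $|B|\le q_2$ by assumption, and $|N_3|\le q_3$ by Lemma 3 and (3).

In Case (4), we add $q_2$ points of $S_2$ and at most $|B|-q_2+|N_4|$ points of $S_3$, which is at most $q_3$ by (2). ∎

**Theorem 1.** *On semi-structured streams with three groups, fair $k$-center has a deterministic one-pass $(4+\epsilon)$-approximation storing $O(\epsilon^{-1}k\log\alpha)$ points. For each guess, it takes $O(k)$ time per arrival and $O(k^2)$ time after the stream.*

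*Proof.* If $|\Gamma|\le k_1$, build the candidate of Case (1). Otherwise, build one for every realizable split. Return a feasible candidate if there is one, and fail otherwise. By Lemmas 4–6, this is a $4$-procedure.

There are at most $k+1$ splits. Each can be tested and realized in $O(k)$ time by first using the points that have only one kind of replacement. The neighbors in $B$ of the points of $A$ are computed once in $O(k^2)$ time. Each candidate then takes $O(k)$ time to build. ∎

## 4 Lower Bounds for Two and Three Groups

### 4.1 Planted Streams

The lower bounds hold in the following model. A finite metric space is fixed and known to the algorithm. Each stream item is the name of a point together with its group. The algorithm keeps $M$ bits between items, and has unlimited time and free randomness. With probability at least $2/3$, it must output a feasible set $C\subseteq S$ achieving its ratio. An algorithm that stores points and queries their distances is a special case, since it can store their names.

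Each hard metric is the shortest-path distance of an unweighted graph, truncated at $5$. Each kind of vertex is used for only one group, so whether a vertex set respects the quotas does not depend on the stream. We use two simplifications.

- We give a distribution on streams, so by fixing the random bits we may assume that the algorithm is deterministic.
- It suffices to treat small quotas, including zero. To raise $k_l$ by one, add an isolated vertex to $S_l$. Every solution of cost below $5$ must open this vertex, and it serves no other point. The same device adds further groups; it is also used by Thejaswi (2026).

**Definition 2.** Let $D$ be a positive integer and let $\omega$ be a random *secret*. For each $\ell\in[L]$, the secret determines a *context* $\pi_\ell$, a *position* $J_\ell$, and a *value* $W_\ell$. We require that $J_\ell$ is uniform on a set of size $D$, and that

$$J_\ell,\quad W_\ell,\quad(\pi_1,\dots,\pi_\ell)\quad\text{are mutually independent.} \tag{4}$$

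The stream consists of $L$ blocks. Block $\ell$ is a fixed function of $\pi_\ell$ and of a list of $D$ entries, indexed by the possible positions.

- In the *null stream*, each entry of list $\ell$ has the distribution of $W_\ell$, and all entries are independent of each other and of $\omega$.
- The *planted stream* is obtained by overwriting entry $J_\ell$ of list $\ell$ with $W_\ell$, for every $\ell$.

Different blocks may share a value, and a later context may reveal an earlier position or value.

**Lemma 7.** *Consider a deterministic algorithm with $M$ bits of memory and an event determined by $\omega$ and the output. Its probabilities under the null and planted streams differ by at most $L\sqrt{M/D}$.*

*Proof.* In hybrid $\ell$, the first $\ell$ lists are null and the rest are planted. We compare hybrids $\ell-1$ and $\ell$. Write $J=J_\ell$ and $W=W_\ell$. Let $R$ consist of $\pi_1,\dots,\pi_\ell$ and the memory state before block $\ell$, and let $Q$ be the state after that block.

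The pair $(\omega,R)$ has the same law in both hybrids. Since $R$ depends only on these contexts and on null lists, (4) shows that $J$, $W$ and $R$ are mutually independent. In each hybrid, the law of $Q$ given $(\omega,R)$ depends only on $(R,J,W)$. The law of the output given $(\omega,R,Q)$ is the same in both. It therefore suffices to bound the total variation distance between the two laws of $(R,J,W,Q)$.

In hybrid $\ell-1$, the overwritten list $Y$ still has independent, identically distributed entries. It is independent of $(R,J)$, and $W=Y_J$. Hence $(R,J,Q)$ has the same law in both hybrids, while in hybrid $\ell$ it is independent of $W$. The Kullback–Leibler divergence between the two laws is therefore the following mutual information, computed in hybrid $\ell-1$:

$$I(Y_J;R,J,Q)=\frac1D\sum_j I(Y_j;Q\mid R)\le\frac{I(Y;Q\mid R)}{D}\le\frac MD.$$

The first inequality uses the independence of the entries. By Pinsker's inequality, the distance is at most $\sqrt{M/D}$. Summing over $\ell$ proves the lemma. ∎

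In the constructions below, some vertices carry a *label* $y\in[D]$. The label does not affect adjacency. It prevents an algorithm from naming a discarded input point after learning only its position. A dot in a vertex name stands for an arbitrary value.

### 4.2 Two Groups

**Theorem 2.** *Let $m\ge2$, $k_1\ge2$ and $n\ge2k$. On semi-structured streams, every one-pass algorithm with ratio below $3$ needs $\Omega(n)$ bits, even when point names have $O(\log n)$ bits.*

*Proof.* Use the quotas $(2,0)$. For $j,y\in[D]$, take vertices $f(j;y)$, $h(j)$ and $x(j)$. The *hub* $h(j)$ is adjacent to every $f(j';\cdot)$ with $j'\ne j$. The vertex $x(j)$ is adjacent to every $f(j;\cdot)$.

The first block has position $J$, and its value is a uniform label $y^*$. If its $j$th entry is $y$, it puts $f(j;y)$ in $S_1$. The second block has context $J$ and ignores its list. It appends $h(J)$ to $S_1$ and then presents $S_2=\{x(J)\}$.

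In the planted stream, $\{h(J),f(J;y^*)\}$ has cost $1$. The only point of $S_1$ within distance $2$ of $x(J)$ is $f(J;y^*)$, so a successful output has at most two points and contains this one. In the null stream, the output is independent of $y^*$, and this event has probability at most $2/D$.

Lemma 7 gives $2/3\le2/D+2\sqrt{M/D}$. After padding, $n=D+k$, so $M=\Omega(n)$. ∎

### 4.3 Three Groups

We next make the last group encode a hitting-set instance. Let $V$ be a set of *terminals*, and let $s$ and $w$ satisfy

$$(1-w/|V|)^s\le\frac1{2D}. \tag{5}$$

A *clause* is a $w$-element subset of $V$. A tuple $T\in V^s$ *hits* a clause if some coordinate of $T$ belongs to it. By (5), a uniform tuple misses a fixed clause with probability at most $1/(2D)$.

A *clause block* has a uniform tuple $T\in V^s$ as its value and a fresh independent position. It presents one point for each clause that is hit by all $D$ tuples of its list.

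**Lemma 8.** *Suppose that a planted stream has $p\ge|V|+5$ clause blocks with the same value $T$. Then $T$ hits every clause that they present. With probability at least $31/32$, they present every clause that $T$ hits.*

*Proof.* The first claim holds because $T$ occurs in every list. For the second, fix $\omega$ and a clause hit by $T$. Each block omits this clause with probability at most $(D-1)/(2D)<1/2$, independently of the other blocks. There are at most $2^{|V|}$ clauses, so the failure probability is at most $2^{|V|-p}\le1/32$. ∎

**Theorem 3.** *Let $m\ge3$ and $k_1,k_2\ge\kappa$. On semi-structured streams, every one-pass algorithm with ratio below $4$ needs $2^{\Omega(\kappa)}$ bits. This holds in a metric space with $2^{O(\kappa)}+k$ points.*

*Proof.* Put $s=\lfloor\kappa/4\rfloor$, $V=[4s]$, $w=2s$, $D=2^{s-1}$ and $p=4s+5$. Then (5) holds. Use the quotas $(s,4s,0)$.

*The graph.* For $v\in V$, $j,y\in[D]$, $q\in[p]$ and each clause $K$, take:

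- a vertex $f(v;j;y)$;
- a hub $h(v;j)$, adjacent to every $f(v;j';\cdot)$ with $j'\ne j$;
- a vertex $x(K;j;q)$, adjacent to every $f(v;j;\cdot)$ with $v\in K$.

*The stream.* The first block has position $J$ and a uniform value $(T^*,y^*)\in V^s\times[D]$. If its $j$th entry is $(T,y)$, it puts $f(v;j;y)$ in $S_1$ for every $v$ occurring in $T$.

Then come $p$ clause blocks with context $J$ and value $T^*$. The first of them begins by presenting $S_2=\{h(v;J):v\in V\}$. The $q$th one presents each of its clauses $K$ as the point $x(K;J;q)\in S_3$. Condition (4) holds for every block.

In the planted stream, open all of $S_2$ and the points $f(v;J;y^*)$ for $v$ in $T^*$. The hubs are adjacent to the rest of $S_1$, and Lemma 8 shows that every point of $S_3$ has an adjacent center. Hence $r^*\le1$.

*Distances.* Walks from $x(K;J;q)$ can end only at the following vertices:

- after one step, $f(v;J;\cdot)$ with $v\in K$;
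- after two steps, $x(\cdot;J;\cdot)$, or $h(v;j)$ with $v\in K$ and $j\ne J$;
- after three steps, $f(\cdot;J;\cdot)$, or $f(v;\cdot;\cdot)$ with $v\in K$.

So in the planted stream, a point of $S_1\cup S_2$ within distance $3$ of $x(K;J;q)$ either has the form $f(\cdot;J;y^*)$ or is an $f$-vertex whose terminal lies in $K$.

*The bound.* If the output $C$ respects the quotas, its $f$-vertices use at most $s$ terminals. Let $K(C)$ be the first clause, in a fixed order, that avoids these terminals. Let $E$ be the event that $C$ respects the quotas and that either $C$ contains some $f(\cdot;J;y^*)$ or $T^*$ misses $K(C)$.

In the planted stream, $E$ occurs whenever the algorithm succeeds and all clauses hit by $T^*$ are presented. Otherwise a point for $K(C)$ would be at distance at least $4$ from $C$. In the null stream, $(C,J)$ is independent of $(T^*,y^*)$, so $\Pr[E]\le s/D+1/(2D)$. Lemmas 7 and 8 give

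$$\frac23-\frac1{32}\le\frac{s+1}{D}+(p+1)\sqrt{\frac MD}.$$

Hence $M=\Omega(2^s/s^2)$. ∎

## 5 Lower Bound for Four or More Groups

### 5.1 Overview of the Construction

In Section 4.3, the hubs cover the unplanted $f$-vertices, and this places them within distance $4$ of the clause points. To reach distance $5$, we insert a layer of $u$-vertices between the hubs and the $f$-vertices.

A stored $u$-vertex can still be within distance $4$ of a clause point. We therefore arrange that each $u$-vertex helps with only one terminal, and that terminals outnumber the quota for $u$-vertices. The instance is divided into *sites*. At each site, the optimum uses $t$ of the $u$-vertices to cover the unplanted $f$-vertices of $t+1$ terminals. An algorithm would need $t+1$ stored $u$-vertices to help with all of these terminals. Summed over the sites, this deficit leaves a whole clause uncovered.

### 5.2 The Metric and the Stream

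For a positive integer $t$, put

$$D=2^t,\qquad s=4t(t+1),\qquad w=s(t+1),\qquad\nu=4w,\qquad p=t\nu+5.$$

The quotas are

$$(k_1,k_2,k_3,k_4)=(t\nu,\ 2t\nu,\ 2s,\ 0),$$

and their sum is $\Theta(t^4)$.

There are $\nu$ sites, and site $v$ has the terminals $(v,0),(v,1),\dots,(v,t)$. We use two terminal sets, $V_1=[\nu]\times\{0\}$ and $V_2=[\nu]\times[t]$. Both satisfy (5), because

$$\left(1-\frac1{4t}\right)^s\le e^{-(t+1)}\le\frac1{2D}.$$

**The graph.** Let $v\in[\nu]$, $i\in[t]$, $b\in\{0,1\}$, $j,j',y\in[D]$, $z\in\{0,1\}^t$ and $q\in[p]$. The graph has the vertices $u(v,i,b;j;y)$ and those in the table. The table lists all edges.

| Vertex | Joined to |
|---|---|
| $h(v,i,b;j)$ | $u(v,i,b;j'';\cdot)$ for all $j''\ne j$ |
| $f(v,0;j,z;y)$ | $u(v,i,z_i;j;\cdot)$ for all $i\in[t]$ |
| $f(v,i;j,z,j';y)$ | $u(v,i,1-z_i;j;\cdot)$ |
| $x(K;j,z;q)$, for a clause $K\subseteq V_1$ | $f(v,0;j,z;\cdot)$ for all $(v,0)\in K$ |
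| $x(K;j,z,j';q)$, for a clause $K\subseteq V_2$ | $f(v,i;j,z,j';\cdot)$ for all $(v,i)\in K$ |

The field after the first semicolon is the *address* of a vertex. It has the form $j$, $(j,z)$ or $(j,z,j')$.

**The secret.** The secret consists of the positions of the clause blocks and of

$$J,J'\in[D],\qquad Z\in\{0,1\}^t,\qquad T_1\in V_1^s,\qquad T_2\in V_2^s,\qquad y_0,y_1,y_2\in[D].$$

All of these are independent and uniform.

**The stream.** There are $2p+3$ blocks.

1. The first block has no context, position $J$, and value $(Z,y_0)$. If its $j$th entry is $(z,y)$, it puts $u(v,i,1-z_i;j;y)$ in $S_1$ for all $v$ and $i$.
2. The second block has context $J$, position $Z$, and value $(T_1,y_1)$. It first presents all hubs $h(v,i,b;J)$ as $S_2$. Its list is indexed by $\{0,1\}^t$. If entry $z$ is $(T,y)$, it then puts $f(v,0;J,z;y)$ in $S_3$ for every $(v,0)$ in $T$.
3. The third block has context $(J,Z)$, position $J'$, and value $(T_2,y_2)$. If entry $j'$ is $(T,y)$, it puts $f(v,i;J,Z,j';y)$ in $S_3$ for every $(v,i)$ in $T$.
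4. The remaining blocks have context $(J,Z,J')$ and form $S_4$. First come $p$ clause blocks on $V_1$ with value $T_1$, the $q$th of which uses the points $x(K;J,Z;q)$. Then come $p$ clause blocks on $V_2$ with value $T_2$, the $q$th of which uses the points $x(K;J,Z,J';q)$.

The stream is semi-structured, and every block satisfies (4). The string $Z$ is both part of the first value and the second position. Definition 2 permits this, since $Z$ enters a context only from the third block on.

Call a vertex *hidden* if it has one of the forms

$$u(\cdot,\cdot,\cdot;J;y_0),\qquad f(\cdot,0;J,Z;y_1),\qquad f(\cdot,\cdot;J,Z,J';y_2).$$

The hidden points of the planted stream are exactly those produced by the overwritten entries of the first three lists.

**Lemma 9.** *Every planted stream has $r^*\le1$.*

*Proof.* Open all of $S_2$ and all hidden points of the stream. This uses $t\nu$ points of $S_1$, $2t\nu$ points of $S_2$, and at most $2s$ points of $S_3$. We show that every other point has an adjacent center.

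- A point $u(v,i,b;j;y)$ with $j\ne J$ is adjacent to $h(v,i,b;J)$.
- For a point $f(v,0;J,z;y)$ with $z\ne Z$, choose $i$ with $z_i=1-Z_i$. The point is adjacent to $u(v,i,1-Z_i;J;y_0)$.
- A point $f(v,i;J,Z,j';y)$ with $i\ge1$ is adjacent to $u(v,i,1-Z_i;J;y_0)$.
- Every presented clause is hit by $T_1$ or $T_2$, so its point is adjacent to a hidden point of $S_3$. ∎

### 5.3 Analysis

We now record which terminals a vertex can help with.

**Definition 3.** A vertex $u(v,i,b;\cdot;\cdot)$ *reaches* the terminal $(v,0)$ if $b=Z_i$, and the terminal $(v,i)$ otherwise. An $f$-vertex reaches all $t+1$ terminals of its site. A hub reaches no terminal.

**Lemma 10.** *In a planted stream, let $x\in S_4$ be a point with clause $K$. Every point of $S_1\cup S_2\cup S_3$ within distance $4$ of $x$ is hidden or reaches a terminal of $K$.*

*Proof.* Call a $u$-, $f$- or $x$-vertex *aligned* if its address is $J$, $(J,Z)$ or $(J,Z,J')$. The vertex $x$ is aligned. By the table, all neighbors of an aligned $f$- or $x$-vertex are aligned. Every aligned point of $S_1\cup S_3$ is hidden.

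Call a triple $(v,i,b)$ *relevant* if its $u$-vertices reach a terminal of $K$. We follow all walks from $x$ in the whole graph, including those through vertices absent from the stream.

1. After one step, we are at an aligned $f$-vertex whose own terminal is in $K$.
2. After two steps, we are at an aligned $x$-vertex or at an aligned $u$-vertex with a relevant triple. Indeed, an aligned $f$-vertex with terminal $(v,0)$ is adjacent only to triples $(v,i,Z_i)$, which reach $(v,0)$. One with terminal $(v,i)$, $i\ge1$, is adjacent only to the triple $(v,i,1-Z_i)$, which reaches $(v,i)$.
3. After three steps, we are at one of the following:
   - an aligned $f$-vertex;
   - an $f$-vertex whose address begins with $J$ and whose site has a terminal in $K$;
   - a hub with a relevant triple and an address other than $J$.
4. After four steps, we are at an $x$-vertex, an aligned $u$-vertex, or a $u$-vertex with a relevant triple.

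No hub in this list belongs to $S_2$, since all hubs in $S_2$ have address $J$. Every $u$- or $f$-vertex in the list is aligned or reaches a terminal of $K$. ∎

**Lemma 11.** *If a vertex set $C$ respects the quotas, then some clause of $V_1$ or $V_2$ contains no terminal reached by $C$.*

*Proof.* The set $C$ reaches at most $t\nu+2s(t+1)=t\nu+2w$ terminals. There are $(t+1)\nu=t\nu+4w$ terminals in total. At least $2w$ are therefore unreached, and one of $V_1$ and $V_2$ contains at least $w$ of them. ∎

**Theorem 4.** *Let $m\ge4$ and $k_1,k_2,k_3\ge\kappa$. On semi-structured streams, every one-pass algorithm with ratio below $5$ needs $2^{\Omega(\kappa^{1/4})}$ bits. This holds in a metric space with $2^{O(\kappa)}+k$ points.*

*Proof.* Take the largest $t$ with $2t\nu\le\kappa$, so that $t=\Theta(\kappa^{1/4})$. The graph has $2^{O(t\nu)}$ vertices. By padding, it suffices to use the quotas of Section 5.2. Let $k_0=3t\nu+2s$ be their sum.

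If the output $C$ respects the quotas, let $K$ be the first clause supplied by Lemma 11, in a fixed order. Let $a\in\{1,2\}$ satisfy $K\subseteq V_a$. Both $K$ and $a$ are functions of $C$ and $Z$. Define $E$ as the event that $C$ respects the quotas and that either $C$ contains a hidden vertex or $T_a$ misses $K$.

*Planted stream.* Suppose that the algorithm succeeds and that every clause hit by $T_1$ or $T_2$ is presented. By Lemma 8, this has probability at least $2/3-2/32$. By Lemma 9, $C$ is then a feasible subset of $S$ of cost less than $5$, and hence at most $4$.

If $E$ failed, $T_a$ would hit $K$, so some $x\in S_4$ would have clause $K$. Since $k_4=0$, all centers lie in the first three groups. None of them would be hidden or reach a terminal of $K$. Lemma 10 would then give $d(x,C)=5$, a contradiction. Thus $\Pr[E]\ge2/3-1/16$.

*Null stream.* Here the stream depends on the secret only through $(J,Z,J')$. Hence $(C,J,Z,J')$ is independent of $(T_1,T_2,y_0,y_1,y_2)$. Condition on the former tuple, with $C$ respecting the quotas. Each of the at most $k_0$ vertices of $C$ is hidden with probability at most $1/D$. By (5), $T_a$ misses $K$ with probability at most $1/(2D)$. Thus $\Pr[E]\le(k_0+1)/D$.

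Lemma 7 now gives

$$\frac23-\frac1{16}\le\frac{k_0+1}{D}+(2p+3)\sqrt{\frac MD}.$$

Since $D=2^t$ and $k_0,p=O(t^4)$, we conclude that $M=\Omega(2^t/t^8)=2^{\Omega(\kappa^{1/4})}$. ∎

Combining the upper and lower bounds answers our question.

**Corollary 1.** *Fix $m\ge2$. On semi-structured streams in general metrics, the infimum of the ratios achievable for fair $k$-center in one pass with polynomial memory is $\min\{m+1,5\}$. This value is the same for deterministic polynomial-time algorithms and for randomized algorithms with unlimited time.*

*Proof.* For $m=2$, Guo et al. (2026, Algorithm 2 and Lemma 5) give a deterministic polynomial-time $(3+\epsilon)$-approximation storing $O(k)$ points per guess. Theorem 1 gives the upper bound for $m=3$, and Lemma 2 gives it for $m\ge4$.

All our hard metrics have aspect ratio at most $5$. For $m=2$, apply Theorem 2 with $k=2$; polynomial memory then amounts to $\mathrm{polylog}(n)$ bits. For $m\ge3$, apply Theorem 3 or 4 with all quotas equal to $\kappa$. The hard streams repeat no point, so both $\log n$ and the length of a name are $O(k)$. Polynomial memory then amounts to $\mathrm{poly}(k)$ bits. In each case this is below the required memory. ∎

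## 6 Conclusion

We determined the one-pass approximability of fair $k$-center on semi-structured streams. Starting from the ratio $2$ for one group, each further group costs exactly one unit until the ratio reaches $5$. For three groups, the optimal ratio is attained with $O(k)$ stored points per guess. For four or more, no polynomial-memory algorithm beats the ratio that is already available in arbitrary order.

We do not know whether the exponent $1/4$ in Theorem 4 is optimal. It would also be interesting to find the corresponding thresholds in Euclidean space, and for streams in which each group may arrive in several batches.
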